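# The Limits of Stability for Productive Actual Causation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal model can be enlarged without changing any counterfactual among its existing variables. Under the Halpern–Pearl definition, such *conservative extensions* can reverse a verdict of actual causation infinitely often. Lee and Bareinboim's *productive actual causation* avoids this when a binary cause keeps a direct edge to the outcome. We determine how far this stability extends in finite acyclic models. Without the direct edge, verdicts can again alternate forever. However, a cause can be retracted at most $2(c-1)$ times, where $c$ is a weighted count of chains of mediators, however many other variables are added. For every partial order of mediators whose maximal elements are binary, one further mediator suffices to force at least $c/3$ retractions. With $m$ mediators and fixed domain size $d$, the worst case is therefore $\Theta(d^m)$, falling to $\Theta(m^{L-1})$ at fixed path length $L\ge2$. Finally, for any binary classifier on $n$ binary features, asymmetry is the only constraint that survives extension. Every asymmetric table of feature attributions can be imposed with $5n+8$ new binary variables, and some tables need $\Omega(n)$ of them.

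## 1 INTRODUCTION

If an audit finds that a feature caused a decision, will the finding survive a more detailed description of the system? If it is withdrawn, can further detail restore it, and how many times? These questions arise because actual causation is defined relative to a structural causal model (SCM), and the modeler chooses the variables. They are most pressing when the detailed model is a *conservative extension* of the original, so that the two agree on every experiment the original can describe.

**Revision versus alternation.** Some revision is desirable. When Suzy and Billy both throw rocks at a bottle, recording whose rock hit first should clear Billy. What one can hope for is that verdicts eventually settle. The following example tests that hope.

**Example 1.1** (Railway)**.** One lever sets the points at every junction of a railway. At each junction the line splits into two tracks, which then rejoin. All tracks are clear, and the train arrives. A modeler describes the junctions one by one, recording first that the unused track is clear, and then that the used track is clear. No addition changes anything already recorded. Did the position of the lever cause the arrival? □

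**Prior work.** Halpern and Hitchcock [2010] asked whether verdicts can alternate as variables are added, and proposed characterizing when they are stable. Halpern [2016, Thm. 6.1] showed that the definition of Halpern and Pearl [2005] can alternate infinitely often, and restored stability through normality assumptions. Gallow [2021] obtains invariance under the removal of inessential variables, using a distinction between default and deviant values.

Lee and Bareinboim [2026] introduce *productive actual causation*, which separates switches from preemption using the SCM alone. They also present it as preventing alternation without normality. Their Prop. B.2 proves that, for a binary cause with a persistent direct edge to the outcome, a rejection on grounds of asymmetry is permanent. This disposes of Halpern's sequence, and their App. F leaves general preservation open. A direct edge, however, makes the recursive production condition vacuous. To our knowledge, no stability bound is known when that condition is in play.

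**Our approach.** A conservative extension preserves every old witness of dependence. It can therefore remove a productive cause only by adding a mediator or by making a nested asymmetry test fail. We count these failures, and then build models in which a constant fraction of them reach the top-level verdict. Our contributions are as follows:

1. We show that productive causation alternates forever on Ex. 1.1, with binary variables and paths of length two (Prop. 3.2). Thus the direct-edge result does not extend to all models.
2. We bound the number of retractions by $2(c-1)$, where $c$ depends only on the order and domain sizes of the cause and its mediators. The bound is $c-1$ if all mediators are present from the start (Thm. 3.4).
3. We attain $c/3$ retractions for every order with binary maximal elements, augmented by one binary mediator (Thm. 3.5). Each step adds a single binary root and reverses the verdict. In binary models, $\log_2 t\pm O(1)$ mediators are thus necessary and sufficient for $t$ retractions (Cor. 3.6).
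4. We characterize the attribution tables that extensions can impose on a binary classifier with binary features (Thm. 4.2). The worst-case cost is $\Theta(n)$ binary variables (Prop. 4.3).

**Paper organization.** Sec. 2 gives the definitions. Sec. 3 bounds retractions from both sides, and Sec. 4 treats attribution tables. Sec. 5 concludes. App. A contains the remaining proofs.

## 2 BACKGROUND

### 2.1 STRUCTURAL CAUSAL MODELS

An SCM $\mathcal M$ has exogenous variables $\mathbf U$ and finitely many endogenous variables. Each endogenous $V$ has a finite domain of size $d_V$ and an equation $f_V$. The graph $G(\mathcal M)$ has an edge $A\to B$ when $f_B$ depends on $A$ for some values of its other arguments. Idle arguments create no edges, since otherwise merely rewriting an equation could change a verdict. All graphs are acyclic.

For an intervention $\sigma$, we write $\mathcal M_\sigma$ for the submodel and $V_\sigma(\mathbf u)$ for the value of $V$ in context $\mathbf u$. We omit $\mathbf u$ when it is fixed.

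**Definition 2.1** (Conservative Extension; cf. Halpern [2016, Def. 4.2, Lem. 4.3])**.** $\mathcal M'$ *conservatively extends* $\mathcal M$ if it has the same exogenous variables, contains the endogenous variables of $\mathcal M$ with the same domains, and gives the same value to $V_\sigma(\mathbf u)$ for every context, every old variable $V$, and every intervention $\sigma$ on old variables. In an *extension sequence* $\mathcal M_0,\mathcal M_1,\dots$, each model conservatively extends its predecessor.

### 2.2 PRODUCTIVE ACTUAL CAUSATION

Fix a context $\mathbf u$ and a target $Y=y$. A *trial* for a variable $P\ne Y$ is a triple $(P,p',\mathbf w)$. Here $p'\ne P(\mathbf u)$, and the *witness* $\mathbf w$ assigns values to a set
$$\mathbf W\subseteq\{V\notin\{P,Y\}:V_{p'}(\mathbf u)=V(\mathbf u)\}.$$

**Definition 2.2** (Productive Actual Causation [Lee and Bareinboim, 2026, Def. 3.3])**.** A trial is *productive* if it satisfies C1–C2, and *causal* if it satisfies C1–C3.

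- **C1.** $Y_{p',\mathbf w}\ne y$. Moreover, no assignment to a strict subset of $\{P\}\cup\mathbf W$, giving $P$ the value $p'$ if $P$ is included, makes $Y\ne y$.
- **C2.** On some directed path from $P$ to $Y$, every intermediate $Q$ lies outside $\mathbf W$, (a) has $Q_{p',\mathbf w}\neq Q(\mathbf u)$, and (b) is a cause.
- **C3.** In $\mathcal M_{P=p'}$, no trial for $P$ is productive.

A variable is *productive* if it has a productive trial. It is a *cause*, at its actual value, if it has a causal trial.

The target stays fixed throughout the recursion. If $Y\ne y$ in a submodel, C1 fails there because of the empty subset.

**Two readings of C2(b).** The source's definition requires the particular triple $(Q,Q_{p',\mathbf w},\mathbf w)$ to be a causal trial. Its Alg. 2 and its firing-squad analysis accept any causal trial for $Q$. All our results hold under both readings.

## 3 COUNTING RETRACTIONS

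Fix a context and variables $X,Y$ of $\mathcal M_0$, with the actual value of $Y$ as target. A *retraction* is a step $t\to t+1$ at which $X$ ceases to be a cause. A sequence with $r$ retractions changes its verdict at most $2r+1$ times.

### 3.1 INFINITE ALTERNATION

**Example 3.1** (Railway)**.** The lever is $X=1$. Junction $i$ has setting $P_i=X$. Constant roots $A_i=B_i=1$ say that the tracks selected by $P_i=1$ and $P_i=0$, respectively, are clear. In $\mathcal M_{2j}$,
$$Y=\bigwedge_{i\le j}(P_i\vee B_i)\wedge(\neg P_i\vee A_i).$$
The model $\mathcal M_{2j-1}$ omits $A_j$ and its conjunct. Each added conjunct is true unless a new root is intervened on, so this is an extension sequence.

**Proposition 3.2** (Infinite alternation)**.** *In Ex. 3.1, $X=1$ causes $Y=1$ in $\mathcal M_t$ exactly when $t$ is odd.*

*Proof.* Suppose $A_i$ and $B_i$ are both present. After flipping $P_i$, flip it back, with a witness that blocks the track it first selected. This trial is productive, so $P_i$ fails C3, both in $\mathcal M_t$ and in $(\mathcal M_t)_{X=0}$. For even $t$ this applies to every $P_i$, so $X$ fails C2.

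Let $t=2j-1$. The only child of $P_j$ is $Y$, which is nondecreasing in $P_j$. A trial raising $P_j$ to 1 therefore fails C1 in every submodel: if it gave $Y=0$, so would its witness alone. Hence $(P_j,0,B_j{=}0)$ is causal, and $(X,0,B_j{=}0)$ is productive through $P_j$. Also, no $P_i$ is a cause in $(\mathcal M_t)_{X=0}$, which gives C3 for $X$. □

Each junction enters as a case of overdetermination and is then completed to a multiplexer switch. Alternately creating and neutralizing a witness is also the pattern of Halpern's construction. Here the neutralization happens inside C2(b).

### 3.2 AN UPPER BOUND

The railway keeps adding variables between cause and outcome. We show that any infinite alternation must do so.

**Definition 3.3** (Mediators and Histories)**.** A *mediator* is an intermediate on a directed path from $X$ to $Y$. Let $H(\mathcal M)$ consist of $X$ and the mediators, with $P<Q$ when $P$ is a strict ancestor of $Q$. A *history* chooses a chain of this order, possibly empty, and one of $d_Q-1$ labels for each member $Q$. The number of histories is
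$$c(\mathcal M)=\sum_{\text{chains }C\subseteq H(\mathcal M)}\ \prod_{Q\in C}(d_Q-1)\ \le\prod_{Q\in H(\mathcal M)}d_Q .$$

Histories index the submodels that nested uses of C3 can reach: each use moves a later variable to one of its alternative values.

**Theorem 3.4** (Retraction bound)**.** *An extension sequence $\mathcal M_0,\dots,\mathcal M_T$ has at most $2(c(\mathcal M_T)-1)$ retractions. If every mediator of $\mathcal M_T$ is already a variable of $\mathcal M_0$, it has at most $c(\mathcal M_T)-1$.*

No restriction is placed on the number, domains, or equations of the other variables. Mediators remain mediators under extension (Lem. A.1). Hence the verdict eventually settles in every infinite sequence with boundedly many mediators.

### 3.3 A MATCHING CONSTRUCTION

The railway spends one mediator per retraction, whereas Thm. 3.4 permits exponentially many retractions. The exponential bound has the right order.

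**Theorem 3.5** (Matching lower bound)**.** *Let $H$ be a finite partial order with least element $X$ and $|H|\ge2$. Assign domain sizes $d_Q\ge2$, with $d_Q=2$ at maximal elements. Let $N$ count the histories of $H$ that contain a maximal element. There is an extension sequence $\mathcal M_0,\dots,\mathcal M_{2N}$ such that:*

1. *each step adds one binary root;*
2. *$X=0$ causes $Y=1$ in $\mathcal M_t$ exactly when $t$ is odd;*
3. *$H(\mathcal M_{2N})$ is $H$ together with one new binary maximal element, lying above exactly the non-maximal elements of $H$.*

*The sequence has $N\ge c(\mathcal M_{2N})/3$ retractions.*

**Key idea.** Each new root is a *key* that belongs to one history. In the submodel of any other history, turning the key on changes the outcome by itself, so joint minimality in C1 bars it from every witness. We can therefore supply witnesses to the nested asymmetry tests one at a time.

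The extra mediator tells the outcome which history is in force. It acts as a short circuit in the sense of Hall [2007], cancelling the threat that the key creates. It keeps its actual value under the relevant trials, so C2(a) prevents production from bypassing the recursion through it. Finally, we order the keys so that every one of them reverses the top-level verdict.

### 3.4 CONSEQUENCES

**Corollary 3.6** (Worst-case rates)**.** *Let $m,d\ge2$. Consider extension sequences whose last model has at most $m$ mediators, where $X$ and the mediators have at most $d$ values each.*

1. *The maximum number of retractions is at least $d^{m-1}$ and less than $2d^{m+1}$.*
2. *If all directed paths have at most $L$ edges, the maximum is $\Theta(m^{L-1})$ for fixed $d$ and fixed $L\ge2$.*

*Proof.* For the first claim, $c\le d^{m+1}$. For its lower bound, apply Thm. 3.5 to a linear order with $m-1$ elements of domain size $d$ followed by one binary element.

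For the second claim, a chain contains at most $L-1$ mediators, so $c=O(m^{L-1})$. For its lower bound, place $L-1$ layers of $\lfloor(m-1)/(L-1)\rfloor$ binary elements above $X$, each layer above all of the preceding one. Then $N=\Omega(m^{L-1})$, and the edges listed in Sec. A.2 give paths of length at most $L$. □

The bound $c-1$ cannot be improved by any constant factor. If $H$ has $k$ maximal elements, each above every non-maximal element, then Eq. (1) in the appendix gives $N/c=k/(k+2)$.

## 4 PRESCRIBING VERDICTS

Lee and Bareinboim [2026, Sec. 3.5] argue that the choice of intermediates is what distinguishes preemption from switching. We now measure how much this choice controls when one model must explain all inputs of a classifier.

**Definition 4.1** (Feature Models and Tables)**.** A *feature model* has contexts $\mathbf x\in\{0,1\}^n$, features $X_i=U_i$, and a binary outcome $Y$. It may contain other variables, but only the features read $\mathbf U$. Write $f(\mathbf x)=Y(\mathbf x)$, and let $\mathbf x^i$ be $\mathbf x$ with bit $i$ flipped. The model's *table* is
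$$\{(\mathbf x,i): X_i=x_i\text{ causes }Y=f(\mathbf x)\text{ in context }\mathbf x\}.$$
A pair $(\mathbf x,i)$ is *pivotal* if $f(\mathbf x)\ne f(\mathbf x^i)$. A set of pairs is *asymmetric* if it never contains both a non-pivotal pair $(\mathbf x,i)$ and $(\mathbf x^i,i)$.

This is a form of the asymmetry principle of Beckers and Vennekens [2018]: a value and its opposite cannot both cause the same outcome. It is the only constraint that the original model imposes on the tables of its extensions.

**Theorem 4.2** (Attainable tables)**.** *Let $\mathcal M$ be a feature model. A set $\mathcal T$ is the table of some feature model conservatively extending $\mathcal M$ if and only if $\mathcal T$ is asymmetric. In that case, $5n+8$ new binary variables suffice.*

The extension routes the features and the old outcome through redundant copies. The new outcome equation detects which copy has been intervened on, and makes a copy fail C3 unless $\mathcal T$ calls for it. This is in the spirit of Halpern [2016, Sec. 4], who adds variables to remove unwanted Halpern–Pearl verdicts.

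Taking $\mathcal T=\emptyset$ erases every feature attribution, including the but-for causes. Taking a singleton makes any chosen feature a cause at a chosen input, even a feature that $f$ ignores. The theorem can also be iterated, so *every* sequence of asymmetric tables occurs along an extension sequence starting from $\mathcal M$.

**Proposition 4.3** (Linear cost is necessary)**.** *Let $n\ge7$, and let $\mathcal M$ consist of the features and $Y=X_1\oplus\dots\oplus X_n$. Some asymmetric set is not the table of any feature model that conservatively extends $\mathcal M$ by fewer than $n/2$ variables, all binary.*

## 5 CONCLUSION

The stability of productive actual causation is governed by the mediators. With boundedly many of them, verdicts settle without normality assumptions, although exponentially many retractions may come first. With unboundedly many, a classifier's attributions can follow any sequence of asymmetric tables. Our constructions use unbounded in-degree, and those of Thms. 3.5 and 4.2 use equations designed for the purpose. The exact constants in Cor. 3.6, and the corresponding rates for restricted classes of equations, remain open.

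## References

Sander Beckers and Joost Vennekens. A principled approach to defining actual causation. *Synthese*, 195(2):835–862, 2018.

J. Dmitri Gallow. A model-invariant theory of causation. *Philosophical Review*, 130(1):45–96, 2021.

Ned Hall. Structural equations and causation. *Philosophical Studies*, 132(1):109–136, 2007.

Joseph Y. Halpern. Appropriate causal models and the stability of causation. *The Review of Symbolic Logic*, 9(1):76–102, 2016. arXiv:1412.3518.

Joseph Y. Halpern and Christopher Hitchcock. Actual causation and the art of modeling. In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*. College Publications, 2010. arXiv:1106.2652.

Joseph Y. Halpern and Judea Pearl. Causes and explanations: A structural-model approach. Part I: Causes. *The British Journal for the Philosophy of Science*, 56(4):843–887, 2005.

Kai-Zhan Lee and Elias Bareinboim. Productive actual causation. Technical Report R-142, Causal AI Lab, Columbia University, May 2026.

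## A PROOFS

### A.1 THE UPPER BOUND

In the next two lemmas, $\mathcal M'$ conservatively extends $\mathcal M$.

**Lemma A.1** (Edges)**.** *If $A\to B$ is an edge of $G(\mathcal M)$, then $G(\mathcal M')$ has a directed path from $A$ to $B$ whose intermediates, if any, are new. In particular, ancestry is preserved.*

*Proof.* In some context, two interventions on all old variables except $B$ differ only at $A$ and give different values to $B$. The same holds in $\mathcal M'$. A variable that is not intervened on and differs between the two solutions has a parent that differs. Following such parents backward from $B$, we pass through new variables until we reach $A$. □

**Lemma A.2** (Persistence)**.** *Let $P\neq Y$ be an old variable and $\sigma$ an intervention on old variables other than $Y$. Suppose that:*

*(i) no new variable lies on a directed path from $P$ to $Y$ in $G(\mathcal M')$;*

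*(ii) for every intermediate $Q$ of a path from $P$ to $Y$ in $G(\mathcal M_\sigma)$ and every $q\ne Q_\sigma$, if $Q$ is productive in $\mathcal M'_{\sigma,Q=q}$, then it is productive in $\mathcal M_{\sigma,Q=q}$.*

*Then every productive trial for $P$ in $\mathcal M_\sigma$ is productive in $\mathcal M'_\sigma$.*

*Proof.* By (i) and Lem. A.1, every path from $P$ to $Y$ in $G(\mathcal M_\sigma)$ remains a path in $G(\mathcal M'_\sigma)$. Consider the variables $Q\neq Y$ on these paths in reverse topological order. We show that productive trials for $Q$ stay productive and, for $Q\ne P$, that causal trials stay causal.

Being a trial, C1, and C2(a) are statements about counterfactuals of old variables, so they are preserved. The path used in C2 survives. C2(b) is preserved by induction, under either reading. For $Q\ne P$, hypothesis (ii) preserves C3. □

*Proof of Thm. 3.4.* Let $H=H(\mathcal M_T)$. We may assume that $X$ is an ancestor of $Y$ in $\mathcal M_T$, since otherwise it is never a cause. Every member of $H$ then has an outgoing edge, and hence at least two values. Set $\varepsilon=0$ if all of $H$ belongs to $\mathcal M_0$, and $\varepsilon=1$ otherwise.

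*Step 1: Runs.* For $P\in H$ and an intervention $\sigma$ on members of $H$, let $R_t(\sigma,P)$ state that $P$ and the variables of $\sigma$ belong to $\mathcal M_t$, and that $P$ is productive in $(\mathcal M_t)_\sigma$. A *run* is a maximal interval of times on which this holds. Let $r(P)$ be the maximum number of runs over all $\sigma$.

*Step 2: Charging.* Suppose a productive trial for $P$ under $\sigma$ stops being productive at step $t\to t+1$. By Lems. A.1 and A.2, one of the following happens at that step, for some $Q>P$ in $H$:

- the variable $Q$ is added;
- a run of $R(\sigma\cup\{Q=q\},Q)$ begins, for some $q\ne Q_\sigma$.

The first happens at most $\varepsilon$ times for each $Q$. The value $Q_\sigma$ is the same in all models where it is defined, so the second involves at most $d_Q-1$ values $q$. Every run but the last ends in such a step. Therefore
$$r(P)\le1+\sum_{Q>P}\big[\varepsilon+(d_Q-1)r(Q)\big]\le 1+\sum_{Q>P}(d_Q-1)\big(r(Q)+\varepsilon\big).$$

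*Step 3: Solving the recurrence.* Let $c_P$ count the histories lying strictly above $P$, including the empty one. Splitting histories by their least element gives
$$c_P=1+\sum_{Q>P}(d_Q-1)c_Q,\qquad c(\mathcal M_T)=1+\sum_{Q\in H}(d_Q-1)c_Q.$$
Downward induction yields $r(P)+\varepsilon\le(1+\varepsilon)c_P$.

*Step 4: Retractions.* At a retraction, take a previously causal trial $(X,x',\mathbf w)$. If it stops being productive, Step 2 applies with $\sigma=\emptyset$. Otherwise it now fails C3, so a run of $R(\{X=x'\},X)$ begins. The number of retractions is thus at most
$$\sum_{Q\in H}(d_Q-1)\big(r(Q)+\varepsilon\big)\le(1+\varepsilon)\big(c(\mathcal M_T)-1\big).\qquad\square$$

### A.2 THE LOWER BOUND

**Histories and routes.** Let $\mathrm{Top}$ be the set of maximal elements of $H$, and let $\mathrm{Low}=H\setminus\mathrm{Top}$. Give $Q\in H$ the domain $\{0,\dots,d_Q-1\}$. We view a history $\sigma$ as a vector of values whose nonzero entries form a chain. We also view it as the intervention that fixes just those nonzero entries.

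The *head* of $\sigma\ne\emptyset$ is the greatest element of its chain. Let $H_\sigma$ be the set of elements strictly above the head, and let $H_\emptyset=H$. For $Q\in H_\sigma$ and $q\neq0$, the history $\sigma+(Q,q)$ is a *child* of $\sigma$. This makes the histories a tree rooted at $\emptyset$.

A *route* of $\sigma$ is a list $(Q_1,q_1),\dots,(Q_\ell,q_\ell)$ in which $Q_1<\dots<Q_\ell$ is a maximal chain of $H_\sigma$ and every $q_i\ne0$. If $\sigma\ne\emptyset$, we also write $(Q_0,q_0)=(\text{head of }\sigma,\,0)$; this pair is not part of the route. If $\sigma=\emptyset$, then $Q_1=X$ and $Q_0$ is undefined. The route is empty exactly when the head lies in $\mathrm{Top}$.

**The models.** A *key of $\sigma$* is a binary root with constant value 0, indexed by $\sigma$ and one of its routes. In an assignment, a key is *active* if it is the only key with value 1. Any set of keys defines a model on those keys, $H$, and binary variables $Z,Y$:

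- $Q\in H$ takes the value $q_i$ if there is an active key whose route has $Q=Q_i$, and $Q_{i-1}$ is defined and has value $q_{i-1}$. Otherwise $Q=0$.
- $Z=1$ iff a key of some $\sigma$ is active and the variables in $\mathrm{Low}$ agree with $\sigma$.
- $Y=1$ iff all keys are 0, or a key of some $\sigma$ is active, $Z=1$, and the variables in $\mathrm{Top}$ agree with $\sigma$.

A key with value 0 has no effect on any equation, so adding one is a conservative extension. The equation of $X$ is the constant 0. Once any key is present, the edges not leaving keys are:

- $Q_{i-1}\to Q_i$, for each key present and each $i$ with $Q_{i-1}$ defined;
- $P\to Z$ for $P\in\mathrm{Low}$;
- $P\to Y$ for $P\in\mathrm{Top}\cup\{Z\}$.

Edges of the first kind are covering relations of $H$. For any history $\tau$, the actual values in $\mathcal M_\tau$ are $\tau$ on $H$, $Z=0$, and $Y=1$.

**Lemma A.3** (Witnesses)**.** *In $\mathcal M_\tau$, a trial $(P,p',\mathbf w)$ with $P\in H$ satisfies C1 if and only if $\mathbf w$ is $\{K=1\}$ for a key $K$ of $\tau$.*

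*Proof.* Let $K$ be a key of $\sigma$. Setting only $K=1$ gives $Y=1$ exactly when the resulting values on $H$ equal $\sigma$. We claim that this happens exactly when $\sigma=\tau$.

If $\sigma=\tau$, then $Q_0\ne q_0$; for the empty history, $Q_1\ne q_1$ instead. By induction all route variables stay 0, so the values equal $\tau$. Conversely, suppose the values equal $\sigma$. Then $\sigma$ agrees with every entry fixed by $\tau$. Any further nonzero entry of $\sigma$ would belong to a variable that is neither fixed nor on the route, and such a variable is 0. So $\sigma=\tau$.

A witness giving $Y=0$ must set some key $K$ to 1. By the claim and minimality, $K$ is a key of $\tau$. Then $\{P=p',K=1\}$ already gives $Y=0$, so minimality forces $\mathbf W=\{K\}$. Conversely, this witness is allowed because $K$ is a root, and no strict subset of $\{P,K\}$ can change $Y$. □

Let $B(\emptyset)$ state that $X$ is a cause. For $\sigma\ne\emptyset$, let $B(\sigma)$ state that the head of $\sigma$ is productive in $\mathcal M_\sigma$. Given $\sigma$, call a pair $(Q,q)$ *blocked* if $B(\sigma+(Q,q))$ holds. This says precisely that the trials $(Q,q,\cdot)$ fail C3 in $\mathcal M_\sigma$.

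**Lemma A.4** (Routes)**.** *Under either reading of C2(b):*

*(a) If the route of some key of $\sigma$ contains no blocked pair, then $B(\sigma)$ holds.*

*(b) If $B(\sigma)$ holds, then some key of $\sigma$ has the following property. Each variable $Q$ on its route has an unblocked pair $(Q,q)$ that occurs on the route of some key of $\sigma$.*

*Proof.* Work in $\mathcal M_\sigma$ and consider a trial $(P,p',K{=}1)$, where $K$ is a key of $\sigma$. If $P\in\mathrm{Top}$, the edge $P\to Y$ gives C2.

If $P\in\mathrm{Low}$, the intervention leaves $Z=0$, so every path through $Z$ fails C2(a). If $(P,p')$ is none of the pairs $(Q_i,q_i)$, $i\ge0$, then no other member of $H$ changes, and C2 fails. If $(P,p')=(Q_i,q_i)$, the other members that change are exactly $Q_{i+1},\dots,Q_\ell$, and they take their route labels. Edges within $H$ are covering relations, so the only path satisfying C2(a) is
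$$Q_i\to Q_{i+1}\to\dots\to Q_\ell\to Y.$$

For (a), Lem. A.3 and downward induction on $i$ show that $(Q_i,q_i,K{=}1)$ is productive, and causal when $i\ge1$. These trials use the induced values and a common witness, so they serve for both readings. Take $i=0$ if $\sigma\ne\emptyset$, and $i=1$ otherwise.

For (b), take the key in a trial that establishes $B(\sigma)$. By the description of paths above, every variable $Q$ on its route has a causal trial $(Q,q,K'{=}1)$, with $K'$ a key of $\sigma$. By C3, $(Q,q)$ is unblocked. If $Q\in\mathrm{Low}$, C2 forces this pair to lie on the route of $K'$. If $Q\in\mathrm{Top}$, then $q=1$, and the pair lies on the original route. □

Let $N_\sigma$ count the histories in the subtree of $\sigma$ whose head lies in $\mathrm{Top}$. Thus $N_\emptyset=N$.

**Lemma A.5** (Schedule)**.** *For each history $\sigma$ there is a list $\Lambda_\sigma$ of distinct keys from its subtree with the following property. In any model whose keys from that subtree form a prefix of $\Lambda_\sigma$, $B(\sigma)$ holds if and only if the prefix has odd length. The list has length 1 if the head of $\sigma$ lies in $\mathrm{Top}$, and length $2N_\sigma$ otherwise.*

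*Proof.* With no keys of $\sigma$, $B(\sigma)$ fails by Lem. A.3. If the head lies in $\mathrm{Top}$, take the single key with the empty route. Otherwise, assume by induction that the children have such lists. Their subtrees are disjoint, so their lists can be advanced independently.

*Step 1: Chains.* We choose maximal chains $\pi_1,\dots,\pi_s$ covering $H_\sigma$, each with a *marked* element that lies on no later chain. Begin with one chain ending at each element of $\mathrm{Top}\cap H_\sigma$, and mark that element. While some element is uncovered, prepend a maximal chain through it and mark it. All unmarked elements lie in $\mathrm{Low}$.

*Step 2: Order of the pairs.* Assign the marked element of $\pi_j$ to *phase* $j$. Assign each unmarked element to the first phase whose chain contains it. Process the variables phase by phase, with the marked variable last in its phase. For each variable $Q$, process the pairs $(Q,1),\dots,(Q,d_Q-1)$ in order.

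While $(Q,q)$ is processed, the *current label* of $Q$ is $q$. An unprocessed variable has current label 1, and a finished variable $R$ has current label $d_R-1$.

*Step 3: The list.* To process $(Q,q)$ in phase $j$, do the following.

1. If $q>1$, or if this is the first pair of the phase, append the key of $\sigma$ whose route is $\pi_j$ with the current labels. Otherwise, the preceding pair was the last pair of an unmarked variable; append the one remaining key of the corresponding child's list.
2. Append the first $2N_{\sigma+(Q,q)}-1$ keys of $\Lambda_{\sigma+(Q,q)}$.

Each pair contributes $2N_{\sigma+(Q,q)}$ keys, for a total of $2N_\sigma$. The keys of $\sigma$ are distinct because their chains or their labels differ.

*Step 4: Verification.* We claim that after item 1, and throughout item 2, $B(\sigma)$ holds exactly when $(Q,q)$ is unblocked.

The newest key of $\sigma$ has route $\pi_j$ with the current labels. Consider a variable other than $Q$ on this route. It cannot be a finished marked variable, since those lie on no later chain. If it is unprocessed, none of its child's list has been used. If it is finished and unmarked, the list for its current label is complete and has even length. In both cases its pair is unblocked. So if $(Q,q)$ is unblocked, Lem. A.4(a) gives $B(\sigma)$.

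Suppose instead that $(Q,q)$ is blocked. The keys of $\sigma$ added so far give $Q$ only labels at most $q$. All these pairs are blocked, because the lists for the smaller labels were left at odd length. Every key of $\sigma$ from phase $j$ has $Q$ on its route. Every key of $\sigma$ from an earlier phase has that phase's marked variable on its route, and all pairs of that variable were left blocked. Lem. A.4(b) therefore rules out $B(\sigma)$.

By the claim and the inductive hypothesis, item 1 makes $B(\sigma)$ true, and each key of item 2 reverses it, ending at false. Thus every key of $\Lambda_\sigma$ reverses $B(\sigma)$. □

*Proof of Thm. 3.5.* Let $\mathcal M_t$ have the first $t$ keys of $\Lambda_\emptyset$. Lem. A.5 gives claims 1 and 2.

For $P\in\mathrm{Low}$, the last model contains all but possibly the final key of $\Lambda_{\{P=1\}}$, and that key belongs to a strict descendant of the history $\{P=1\}$. The routes of the keys of $\{P=1\}$ therefore cover all elements above $P$. Hence every covering relation of $H$ is an edge. With the list of edges above, this proves claim 3.

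Let $c_0$ count the histories contained in $\mathrm{Low}$. A history of the last model either contains an element of $\mathrm{Top}$, or is a history of $\mathrm{Low}$ with or without $Z$ appended. Hence
$$c(\mathcal M_{2N})=N+2c_0.\tag{1}$$
Appending a suitable element of $\mathrm{Top}$ maps the histories of $\mathrm{Low}$ injectively into those counted by $N$. So $c_0\le N$ and $c(\mathcal M_{2N})\le3N$. □

### A.3 ATTRIBUTION TABLES

*Proof of Thm. 4.2.* In any feature model, flipping $X_i$ by intervention in context $\mathbf x$ gives the same graph and the same counterfactuals as context $\mathbf x^i$. Consequently:

(∗) C3 holds for $X_i$ at $\mathbf x$ if and only if $(\mathbf x,i)$ is pivotal or $X_i$ is not productive at $\mathbf x^i$.

Extensions preserve $f$, so (∗) shows that every attainable table is asymmetric. Conversely, let $\mathcal T$ be asymmetric. By (∗), it suffices to build an extension in which $X_i$ is productive at $\mathbf x$ exactly when $(\mathbf x,i)\in\mathcal T$.

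*Step 1: Construction.* For each feature, add five *copies* $X_i^1,\dots,X_i^5$, each with equation $X_i$. Add five copies of $Y$, each with the old equation $f_Y$. Add binary roots $K_0,K_1,K_*$ with constant value 0. This makes $5n+8$ new variables. For an input $\mathbf z$, put
$$A(\mathbf z)=\{X_i^1:(\mathbf z,i)\in\mathcal T\text{ is pivotal}\},\qquad R(\mathbf z)=\{X_i^2:(\mathbf z,i)\in\mathcal T\text{ is not pivotal}\}.$$

Given values of the copies, let $\hat{\mathbf x}$ and $\hat y$ be the majorities of the groups of five. Let $E$ be the set of copies that disagree with their group's majority. The new equation sets $Y=\hat y$ in the following three cases, and $Y=1-\hat y$ otherwise:

1. $K_0=K_1=K_*=0$, $|E|\le1$, and $E\cap A(\hat{\mathbf x})=\emptyset$.
2. Of the three roots only $K_b$ is 1, where $b$ is the parity of $\hat{\mathbf x}$, and $E=\emptyset$.
3. Of the three roots only $K_*$ is 1, $|E|=1$, and $E\cap(A(\hat{\mathbf x})\cup R(\hat{\mathbf x}))=\emptyset$.

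Interventions on old variables leave the three roots at 0 and $E$ empty, so the extension is conservative. By case 2, every copy has an edge to $Y$. Now fix $\mathbf x$ and let $y=f(\mathbf x)$.

*Step 2: Pairs outside $\mathcal T$.* Let $D$ be a copy outside $A(\mathbf x)\cup R(\mathbf x)$, and work in the submodel where $D$ is flipped. There $Y=y$ by case 1. Restoring $D$ alone preserves $y$, as does setting $K_*$ alone, by cases 1 and 3. Restoring $D$ and setting $K_*=1$ gives $1-y$. Thus $D$ is productive in the submodel. It fails C3 and is not a cause at $\mathbf x$.

Every path from $X_i$ to $Y$ passes through a copy of $X_i$ or of $Y$. If $(\mathbf x,i)\notin\mathcal T$, none of these copies is a cause, so $X_i$ is not productive.

*Step 3: Pivotal pairs in $\mathcal T$.* Flipping $X_i$ changes both $X_i^1$ and $Y$. Flipping $X_i^1$ alone also changes $Y$, because $X_i^1\in A(\mathbf x)$. Its trial with the empty witness is therefore causal. So $X_i$ is productive with the empty witness, along $X_i\to X_i^1\to Y$.

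*Step 4: Non-pivotal pairs in $\mathcal T$.* Let $D=X_i^2$ and let $b$ be the parity of $\mathbf x$. Changing any one of $X_i$, $D$, $K_b$ preserves $y$. Setting $K_b=1$ and flipping either $X_i$ or $D$ gives $1-y$. So both $X_i$ and $D$ satisfy C1 with witness $K_b=1$. The path $X_i\to D\to Y$ makes $X_i$ productive, provided that $D$ satisfies C3.

To check this, work in the submodel where $D$ is flipped. Turning on any one of the three roots gives $1-y$, because $E=\{D\}\subseteq R(\mathbf x)$. Flipping any other copy also gives $1-y$, because then $|E|=2$ and the majorities are unchanged. By minimality, a witness for $D$ can contain only old variables. Under any such witness, the three roots are 0 and $E\subseteq\{D\}$. Since $D$ belongs to no set $A(\mathbf z)$, case 1 gives $Y=\hat y$ for either value of $D$. If the trial changed $Y$, its witness alone would do so. Hence no trial for $D$ satisfies C1 in the submodel, and C3 holds. □

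*Proof of Prop. 4.3.* Every pair is pivotal, so all $2^{n2^n}$ sets of pairs are asymmetric. Consider a feature model that extends $\mathcal M$ by fewer than $n/2$ binary variables. By adding isolated variables, we may assume there are exactly $r=\lfloor(n-1)/2\rfloor$.

For a feature, C1 holds exactly for the empty witness, and C3 is automatic. The intermediates of any path from $X_i$ to $Y$ are new variables. Such an intermediate $Q$ satisfies C2(a) exactly when $Q(\mathbf x)\ne Q(\mathbf x^i)$. Under either reading, whether it then satisfies C2(b) depends only on $Q$ and $\mathbf x$, since it has one alternative value and the inherited witness is empty.

The table is therefore determined by the graph and by two bits for each new variable in each context. The base-2 logarithm of the number of attainable tables is at most
$$(n+r+1)^2+2r2^n\ \le\ \Big(\frac{3n+1}{2}\Big)^2+(n-1)2^n\ <\ n2^n$$
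for $n\ge7$. Hence some asymmetric set is not attained. □
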